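# The Price of an Unknown Normalizer: Posterior Ratio Transfer from an Agnostic Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior ratio transfer freezes a source classifier and multiplies it by a simple ratio learned from a few target examples. Existing guarantees rely on estimating the source posterior. We ask whether, with no assumption on that posterior, the composite can match the best classifier in a rich model. Suppose the unnormalized ratio lies in $[1/M,M]$ and each source input carries $k$ labels. We show that, for a large source sample and a small target sample, the minimax excess error is exactly

$$\frac12\left(\frac{M-1}{M+1}\right)^{k}.$$

No procedure does better, even if it knows the ratio and trains on both samples jointly. One randomized frozen classifier attains this value for all targets at once. We also find the exact value for the log loss, and show that the excess error vanishes when the number of labels per input is geometric with mean $M^2$.

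## 1 Introduction

Liu and Fukumizu [1] proposed to write a target posterior as a complicated source posterior times a simple *posterior ratio*. The source classifier is trained once and built into a device, such as a camera. Each user then learns only the ratio, from a small sample. They argue that this *separated* training is preferable to joint training on both samples.

The guarantees for this scheme pass through an estimate of the source posterior. The ratio is normalized in [1] by a consistent nearest-neighbour estimate. Maity et al. [2] obtain rates, sharp up to a logarithm, assuming an estimate that concentrates at every input. For complicated inputs such an estimate may be out of reach. In ordinary classification this is no obstacle, since one can still compete with the best member of a model. We ask whether the same holds here: **can a frozen classifier and a learned ratio do as well as a rich model trained on unlimited target data?**

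If the ratio of the *joint* densities is known and bounded, importance weighting gives vanishing excess error [3]. Universal adaptability and omniprediction provide one predictor for many shifts or losses [4, 5, 6], and Wu et al. [7] allow known families of joint ratios that depend on the label. A posterior ratio is not of this kind, because its normalizer depends on the unknown source posterior.

Several source labels at one input carry information about this normalizer. This is the situation from which the estimator in [1, Section 4] is derived. Such data are used for higher-order calibration in [8, 9], where $k$ labels recover a distribution of posteriors to Wasserstein accuracy $O(k^{-1/2})$. The closest calculation we know is that of Davezies et al. [10], who use moment problems and polynomial approximation to bound average effects in fixed-effects logit models. These works do not address the excess risk of a transferred classifier.

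Our first contribution is the exact price stated in the abstract. It is positive in the usual case $k=1$, even with no covariate shift and a known constant ratio. Second, we attain it by separated training, with a target sample whose size depends on the dimension of the ratio and not on that of the rich model. Going below the price requires a target sample proportional to the dimension of the rich model. Finally, we determine the price for the log loss, where the product form itself turns out to be an obstacle.

Our results concern sample sizes, and we do not claim that the source stage is computationally efficient. The lower bounds are worst-case over source distributions, so they do not conflict with the fixed-distribution consistency result in [1].

## 2 Problem Setting

Let $Q$ and $P$ be source and target distributions on $\mathbb R^d\times\{-1,1\}$. The source sample has $n'\ge4$ independent inputs, each with $k\geq 1$ conditionally independent labels from $q(y|x)$. The target sample has $n$ ordinary examples. **Nothing is assumed about $Q$.** Write $s(x)=\mathbb E_Q[y|x]$.

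**Assumption 1 (Bounded Ratio).** Fix $M>1$ and features $h:\mathbb R^d\to\mathbb R^m$, one of which is the constant $1$. Let $\mathcal T$ be the set of functions $t=\theta^\top h$ with $\sup_x|t(x)|\le\log M$. For some $t\in\mathcal T$,

$$p(y|x)=\frac{q(y|x)\,e^{yt(x)}}{\sum_{y'}q(y'|x)\,e^{y't(x)}}.$$

This is the model of [1], with $M$ their $M_{\max}$. Equivalently, $\mathbb E_P[y|x]=\psi_{t(x)}(s(x))$, where for real $t$

$$\psi_t(s)=\frac{s+\tanh t}{1+s\tanh t},\qquad 0\le\partial_t\psi_t(s)\le1 .$$

**Assumption 2 (Covariate Shift).** The ratio $dP_X/dQ_X$ belongs to a known finite family $\mathcal W$ of functions with values in $[0,R]$, and $1\in\mathcal W$.

The case $\mathcal W=\{1\}$ already contains all our lower bounds.

The rich model consists of the scores $\beta^\top\varphi(x)$, where $\varphi$ lists any $D$ linearly independent continuous features. We use two losses.

- **Classification error.** Here $\ell(c,y)=(1-cy)/2$ for $c=\pm1$, and $\mathcal F=\{\operatorname{sign}(\beta^\top\varphi)\}$, with $\operatorname{sign}0=1$.
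- **Log loss.** Here $\ell(c,y)=\log(2\cosh c)-cy$, the loss of the posterior proportional to $e^{cy}$. The class $\mathcal F$ consists of the scores clipped to $[-\Lambda,\Lambda]$, for a fixed $\Lambda\ge\log M$.

Both losses are affine in $y$, so $\ell(c,\psi)$ is the expected loss when the label has mean $\psi$.

**Definition 1 (Regret).** The regret of a possibly randomized predictor $\hat c$ is

$$\mathcal E=\mathbb E_P\,\ell(\hat c(x),y)-\inf_{f\in\mathcal F}\mathbb E_P\,\ell(f(x),y).$$

A procedure is *separated* if it builds a frozen predictor from the source sample alone, and then uses the target sample only to choose an element of $\mathcal T$. Throughout,

$$\rho=\frac{M-1}{M+1}=\tanh\frac{\log M}{2},\qquad \kappa(\epsilon)=\frac{1+\epsilon}2\log(1+\epsilon)+\frac{1-\epsilon}2\log(1-\epsilon).$$

## 3 What $k$ Labels Reveal

Consider a region whose inputs the learner cannot tell apart, and let $\nu$ be the law of $s(x)$ there. Write $\nu\psi=\int\psi\,d\nu$. The source labels reveal exactly the first $k$ moments of $\nu$, whereas the target task depends on $\nu\psi_t$. We write $\nu\sim\nu'$ when two probability measures on $[-1,1]$ share their first $k$ moments.

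**Proposition 1 (Moment Bounds).** *Let $|t|\le\log M$ and $A_k=\sum_{j=0}^{k-1}(5\rho/2)^j$.*

1. *There is a polynomial $\pi_t$ of degree at most $k$ with $|\psi_t-\pi_t|\le\rho^k$ on $[-1,1]$. The absolute values of its coefficients sum to at most $4A_k$.*
2. *If $\nu\sim\nu'$, then either $\nu\psi_t=\nu'\psi_t=\pm1$, or*
$$|\operatorname{artanh}\nu\psi_t-\operatorname{artanh}\nu'\psi_t|\le2\operatorname{artanh}\rho^k .$$
3. *For $t=\log M$ there are $\nu_+\sim\nu_-$ with $\nu_\pm\psi_t=\pm\rho^k$.*

Part 1 is Chebyshev's approximation of a simple pole [11]. Part 2 is a Schwarz–Pick type inequality, and part 3 uses the Clark measures of a Blaschke product. We give direct proofs.

*Proof.* The case $t=0$ is trivial. Otherwise put $r=\tanh(t/2)$, $\eta=(-r)^k$ and $b(z)=(z+r)/(1+rz)$. For $|z|=1$ and $s=\operatorname{Re}z$ we have

$$|b(z)|=1,\qquad \operatorname{Re}b(z)=\psi_t(s),\qquad \operatorname{Re}z^j=T_j(s),$$

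where $T_j$ is the Chebyshev polynomial.

*Part 1.* Take real parts in $b(z)(1-\eta z^k)=(z+r)\sum_{j<k}(-rz)^j$. This gives

$$\psi_t-\pi_t=\eta\operatorname{Re}(z^kb),\qquad \pi_t=\sum_{j<k}(-r)^j(T_{j+1}+rT_j). \tag{1}$$

By the recurrence $T_{j+1}=2sT_j-T_{j-1}$, the absolute coefficients of $T_j$ sum to at most $(5/2)^j$. Both claims follow.

*Part 2.* The function $(z^k-\eta)/b(z)$ is a real polynomial in $z$ of degree at most $k$. Together with (1), this shows that for every real $c$,

$$\operatorname{Re}\frac{z^k(b-c)^2}{b}=(\eta^{-1}+c^2\eta)\,\psi_t(s)+(\text{a polynomial in $s$ of degree at most }k).$$

The left side has modulus at most $|b-c|^2=1+c^2-2c\psi_t(s)$. Let $L\le U$ be the two values $\nu\psi_t,\nu'\psi_t$, and put $\epsilon=|\eta|$. Integrating against $\nu-\nu'$ removes the polynomial, so

$$(\epsilon^{-1}+c^2\epsilon)(U-L)\le2(1+c^2)-2c(U+L)\quad\text{for all }c.$$

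The discriminant condition for this quadratic in $c$ is $(U+L)^2\le(2-\epsilon(U-L))(2-(U-L)/\epsilon)$. It rearranges to

$$U-L\le\frac{2\epsilon}{1+\epsilon^2}(1-UL).$$

Since $\epsilon\le\rho^k$, the subtraction formula for $\tanh$ gives the claim.

*Part 3.* Now $r=\rho$, and $z(v)=(v-\rho)/(1-\rho v)$ is the inverse of $b$. For $\xi=\pm1$, the function $B(v)=\xi v\,z(v)^k$ maps the unit disc into itself and vanishes at $0$. By Herglotz's theorem there is a probability measure $\lambda_\xi$ on the circle with

$$\frac{1+B(v)}{1-B(v)}=\int\frac{\zeta+v}{\zeta-v}\,d\lambda_\xi(\zeta),\qquad\text{so that}\qquad\int\frac{d\lambda_\xi(\zeta)}{\zeta-v}=\frac{\xi z(v)^k}{1-B(v)}.$$

Setting $v=0$ gives $\int\operatorname{Re}\zeta\,d\lambda_\xi=\xi(-\rho)^k$. The zero of order $k$ at $v=\rho$ gives $\int(\zeta-\rho)^{-j}d\lambda_\xi=0$ for $1\le j\le k$. Since $1/z(\zeta)=-\rho+(1-\rho^2)/(\zeta-\rho)$, it follows that $\int z(\zeta)^{-j}d\lambda_\xi=(-\rho)^j$ for $j\le k$.

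Let $\nu$ be the law of $\operatorname{Re}z(\zeta)$ under $\lambda_\xi$. Then $\nu T_j=(-\rho)^j$ for $j\le k$, for either choice of $\xi$, while $\nu\psi_t=\xi(-\rho)^k$. ∎

## 4 Learning the Frozen Classifier

We now build a source classifier for the classification error. It must serve every ratio in $\mathcal T$ and compete with a different member of $\mathcal F$ for each. Put $\epsilon=\rho^k$, $\delta=1/n'$ and $T=\lfloor n'/2\rfloor$.

**Tests.** Let $\mathcal G$ be a grid of $[-\log M,\log M]$ with mesh at most $\delta$, containing both endpoints. Write $\lfloor\cdot\rfloor$ for rounding down to $\mathcal G$.

The set $\mathcal T$ is a ball in a normed space of dimension at most $m$. It therefore has a $\delta$-net $\mathcal T_0\subset\mathcal T$ in the supremum norm of size at most $(1+2\delta^{-1}\log M)^m$. Let $\mathcal F_0\subset\mathcal F$ contain one classifier for each pattern that $\mathcal F$ produces on the first $T$ source inputs. A *test* is a triple

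$$i=(w,t_0,f_0)\in\mathcal I=\mathcal W\times\mathcal T_0\times\mathcal F_0 .$$

**Plans.** A *plan* is a pair $\sigma=(\tau,\chi)$. The threshold $\tau$ lies in $\mathcal G\cup\{1+\log M\}$, and the plan predicts $+1$ under a shift $u$ exactly when $u\ge\tau$. The map $\chi:\mathcal G\to\mathcal G$ satisfies $\chi(u)\ge u$ and selects a polynomial bound on the regret. For $u\in\mathcal G$ and $f=\pm1$, define

$$\Gamma_{\sigma,u,f}(s)=\begin{cases}\pi_{\chi(u)}(s)+\epsilon,&f=+1,\ u<\tau,\\ \epsilon-\pi_u(s),&f=-1,\ u\ge\tau,\\ 0,&\text{otherwise.}\end{cases}$$

By Proposition 1 and the monotonicity of $\psi_u$ in $u$,

$$\ell(\operatorname{sign}(u-\tau),\psi_u(s))-\ell(f,\psi_u(s))\le\Gamma_{\sigma,u,f}(s). \tag{2}$$

The *score* of plan $\sigma$ in test $i$ is

$$v_{i,\sigma}(x,s)=w(x)\left(\Gamma_{\sigma,\lfloor t_0(x)\rfloor,f_0(x)}(s)-\epsilon/2\right).$$

Replacing each power $s^l$ by $y_1\cdots y_l$ gives an unbiased estimate $V_{i,\sigma}$ from one source example. It satisfies $|V_{i,\sigma}|\le A:=5RA_k$. For a distribution $\mu$ over plans, $v_{i,\mu}$ and $V_{i,\mu}$ denote averages over $\mu$.

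**Source stage.** Process the next $T$ source examples in order. In round $j$:

1. Choose weights $\lambda_j(i)$ summing to one and proportional to $\exp\big(\sqrt{2\log|\mathcal I|/T}\;S_{i,j-1}/A\big)$, where $S_{i,0}=0$.
2. For every $x$, let $\mu_j(x)$ be the distribution over plans of least Euclidean norm such that
$$\sum_i\lambda_j(i)\,v_{i,\mu_j(x)}(x,s)\le0\quad\text{for all }s\in[-1,1]. \tag{3}$$
3. Obtain $S_{i,j}$ by adding to $S_{i,j-1}$ the value of $V_{i,\mu_j(x_j)}$ on the $j$th example.

Lemmas 1 and 2 below show that (3) is feasible. Let $\hat\mu(x)=T^{-1}\sum_j\mu_j(x)$. At an input $x$, the frozen classifier uses a fresh random seed $\omega$ to draw a plan from $\hat\mu(x)$. It outputs the posterior $\hat q(y|x,\omega)\propto e^{y\hat a(x,\omega)}$, where $\hat a=-\tau$.

**Target stage.** Multiplying $\hat q$ by the ratio with exponent $t$ gives the classifier $\operatorname{sign}(\hat a(x,\omega)+t(x))$. Choose $\hat t\in\mathcal T$ to minimize its number of errors on the target sample. This stage does not use the source sample or evaluate $\varphi$ except through $\hat a$.

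## 5 Optimality of Separated Learning

Write

$$\Delta=R\sqrt{\frac{(D+m)\log n'+\log|\mathcal W|}{n'}}.$$

**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2, the procedure of Section 4 has classification regret*

$$\mathbb E\,\mathcal E\le\tfrac12\rho^k+CA_k\Delta+C\sqrt{m/n},$$

*where $C$ depends only on $M$.*

**Theorem 2 (Lower Bound).** *Let $0<\epsilon\le\rho^k$ and let $n,n'$ be arbitrary. Every procedure, separated or not, satisfies*

$$\sup_Q\mathbb E\,\mathcal E\ \ge\ \left(1-\epsilon\sqrt{n/D}\right)\times\begin{cases}\epsilon/2&\text{for the classification error},\\ \kappa(\epsilon)&\text{for the log loss}.\end{cases}$$

*This holds even when $P_X=Q_X$ is known and $t\equiv\log M$ is known.*

**Corollary 1.** *Fix $k$ and $M$. If $m/n\to0$, $n/D\to0$ and $\Delta\to0$, the minimax classification regret converges to $\frac12\rho^k$, both over all procedures and over separated ones.*

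The price marks a jump in target sample complexity. With enough source data, regret $\frac12\rho^k+\gamma$ needs $O(m/\gamma^2)$ target examples. Any fixed regret below $\frac12\rho^k$ needs $\Omega(D)$. For regret $\gamma\le\rho^k/4$, taking $\epsilon=4\gamma$ gives $n\ge D/(64\gamma^2)$, which is the order needed with no source at all. Unlabelled target data do not help, since $P_X$ is known in Theorem 2.

The price comes from a cap on the number of labels per input, rather than from their average number.

**Theorem 3 (Geometric Labelling).** *Suppose each source input receives an independent geometric number of labels with mean $M^2$. Then a separated procedure of the same form has classification regret*

$$\mathbb E\,\mathcal E\le C\Delta+C\sqrt{m/n}.$$

The upper bounds rest on two lemmas.

**Lemma 1.** *For every probability measure $\nu$ on $[-1,1]$, there is a distribution $\mu$ over plans such that $\sum_\sigma\mu(\sigma)\,\nu\Gamma_{\sigma,u,f}\le\epsilon/2$ for all $u\in\mathcal G$ and $f=\pm1$.*

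**Lemma 2.** *Consider any finite sets of tests and plans. Let the scores $v_{i,\sigma}(x,s)$ be measurable in $x$ and continuous in $s$, with unbiased estimates bounded by $A$. Suppose that for every $x$ and $\nu$, some $\mu$ satisfies $\nu v_{i,\mu}(x,\cdot)\le0$ for all $i$. Then (3) is feasible, and*

$$\mathbb E\max_i\int v_{i,\hat\mu(x)}(x,s(x))\,dQ_X(x)\le2A\sqrt{2\log|\mathcal I|/T}.$$

Lemma 1 is where the constant $\frac12$ arises. It also shows that one random threshold serves all shifts. Lemma 2 adapts the multiobjective minimax method of Lee et al. [12], and Theorem 2 uses the method of moment-matched priors [13]. The proofs are in the appendix.

## 6 Predicting Labels vs. Predicting Probabilities

The criterion in [1] is the conditional Kullback–Leibler divergence, and differences in that divergence are regrets under the log loss. Here the price is the capacity of a binary symmetric channel with correlation $\rho^k$.

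**Theorem 4 (Log Loss).** *For every $\gamma>0$ there is a separated procedure with log-loss regret*

$$\mathbb E\,\mathcal E\le\kappa(\rho^k)+\gamma+C'\Delta+C'\sqrt{m/n},$$

*where $C'$ depends only on $\gamma,k,M,\Lambda$. Hence, in the limit of Corollary 1 with $\Lambda$ fixed, the minimax log-loss regret converges to $\kappa(\rho^k)$.*

The frozen predictor in Theorem 4 is a function $\hat c(x,u)$ that takes the shift as a second input. The target stage supplies $u=\lfloor\hat t(x)\rfloor$. A product of a frozen posterior and a ratio would instead give the score $\hat a(x)+\hat t(x)$. That form suffices for labels, by Theorem 1, but not for probabilities.

**Proposition 2.** *Let $h\equiv1$, $D\ge2$ and $\vartheta=\tanh\log M$. Consider procedures that output a score $\hat a(x)+\hat t$, with the real-valued function $\hat a$ learned from the source alone. For all $k,n,n'$, their worst-case log-loss regret is at least*

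$$\tfrac12\kappa(\vartheta)-\kappa(\vartheta/2)>0 .$$

This bound does not depend on $k$, whereas $\kappa(\rho^k)\sim\rho^{2k}/2$ tends to zero.

## 7 Examples

**Two regions.** Take two separated regions of equal mass. Let $\varphi$ consist of their indicators on the support, and let $h\equiv1$, $P_X=Q_X$ and $t=\log M$.

- In the first region, $s\equiv-\rho$. The target label mean is $\psi_t(-\rho)=+\rho$.
- In the second, $s(x)\in\{-1,1\}$ with mean $-\rho$. A ratio cannot change deterministic labels, so the target mean stays at $-\rho$.

The source classifier in [1] is trained by maximum likelihood. At the population level this assigns both regions the same posterior, for every $k$. Every constant ratio then gives both regions the same label, and the regret is $\rho/2$. So maximum likelihood gains nothing from repeated labels here, while Theorem 1 gives $\rho^k/2$.

**Size of the price.** Take $M=2$, so that the odds change by a factor of at most four.

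| Labels per source input | 1 | 2 | 3 |
|---|---|---|---|
| Classification error | 1/6 | 1/18 | 1/54 |
| Log loss (nats) | 0.0566 | 0.0062 | 0.0007 |

## 8 Conclusions

When the source posterior cannot be estimated, the normalizer of a posterior ratio has a cost that more source inputs do not remove. We determined this cost exactly for two losses. Each additional label per input multiplies the classification cost by $(M-1)/(M+1)$, and separated training is optimal for small target samples. Efficient source training, the best dependence of $n'$ on $k$, and the exact price for more than two classes remain open.

## Appendix

We use three standard facts.

- **(F1)** Let $N$ experts have gains in $[-A,A]$ for $T$ rounds. Exponential weights with rate $\sqrt{2\log N/T}/A$ earns within $A\sqrt{2T\log N}$ of the best expert [14].
- **(F2)** Consider $N$ centred martingales of length $T$ whose increments lie conditionally in intervals of length $2A$. Their maximum has expectation at most $A\sqrt{2T\log N}$ [14].
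- **(F3)** A class of sets of VC dimension $V\geq 1$ produces at most $(T+1)^V$ patterns on $T$ points. Its empirical frequencies have expected uniform deviation $O(\sqrt{V/T})$. The class of its pairwise symmetric differences has VC dimension $O(V)$. Sets $\{g\ge0\}$, with $g$ in a vector space of dimension $V$, have VC dimension at most $V$ [15].

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\chi(u)$ minimize $\nu\pi_{u'}$ over grid points $u'\ge u$, and put $\bar\pi(u)=\nu\pi_{\chi(u)}$. Then $\bar\pi$ is nondecreasing and $\bar\pi(u)\le\nu\pi_u$. We may therefore draw $\tau$ so that

$$\Pr(\tau\le u)=F(u):=\min\left\{1,\max\left\{0,\frac{\bar\pi(u)+\epsilon}{2\epsilon}\right\}\right\}.$$

For $f=+1$, the quantity to be bounded is $(1-F)(\bar\pi+\epsilon)$. For $f=-1$, it is at most $F\,(\epsilon-\bar\pi)$. If $|\bar\pi|\le\epsilon$, both expressions equal $(\epsilon^2-\bar\pi^2)/(2\epsilon)\le\epsilon/2$. Otherwise one is zero and the other is negative. ∎

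*Lemma 2.* Fix $x$ and $\lambda_j$. For any finite set of values of $s$, the hypothesis and the minimax theorem give a $\mu$ satisfying (3) on that set. Compactness of the simplex gives one $\mu$ for all $s$. The feasible set is compact and convex, so its element of least norm is unique. It is measurable by the measurable maximum theorem.

Let $V_{ij}$ be the gain added to $S_{i,j-1}$ in round $j$. Its conditional mean given the past is

$$\bar v_{ij}=\int v_{i,\mu_j(x)}(x,s(x))\,dQ_X(x).$$

By (3), $\sum_i\lambda_j(i)\bar v_{ij}\le0$. Hence (F1) gives $\mathbb E\max_i\sum_jV_{ij}\le A\sqrt{2T\log|\mathcal I|}$. By (F2), the same bound holds for $\mathbb E\max_i\sum_j(\bar v_{ij}-V_{ij})$. Add the two bounds and divide by $T$. ∎

### B. Proofs of Theorems 1 and 3

*Theorem 1.* By (F3), $\log|\mathcal I|\le C((D+m)\log n'+\log|\mathcal W|)$. Every $f\in\mathcal F$ agrees with some $f_0\in\mathcal F_0$ on the first $T$ inputs, so (F3) also gives

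$$\mathbb E\sup_{f\in\mathcal F}\min_{f_0\in\mathcal F_0}Q_X(f\ne f_0)\le C\sqrt{D/T}. \tag{4}$$

Condition on $\mathcal F_0$. Lemma 1 verifies the hypothesis of Lemma 2, because $w\ge0$.

Let $(w,t)$ describe the true target, and choose $t_0\in\mathcal T_0$ within $\delta$ of $t$. Put $u=\lfloor t_0(x)\rfloor$. Then $|\psi_{t(x)}-\psi_u|\le2\delta$. For every allowed threshold, $t_0(x)\ge\tau$ holds exactly when $u\ge\tau$.

Now apply (2) and use $\int w\,dQ_X=1$. For each $f_0\in\mathcal F_0$, the target error of $\operatorname{sign}(\hat a+t_0)$ exceeds that of $f_0$ by at most

$$\frac\epsilon2+2\delta+\int v_{(w,t_0,f_0),\hat\mu(x)}(x,s(x))\,dQ_X(x).$$

By Lemma 2, the maximum of the last term over tests has expectation at most $CA_k\Delta$. By (4), passing from $\mathcal F_0$ to $\mathcal F$ costs at most $CR\sqrt{D/T}$.

Finally, given the source sample, the classifiers $(x,\omega)\mapsto\operatorname{sign}(\hat a(x,\omega)+t(x))$ have VC dimension at most $m+1$. By (F3), the expected error with $\hat t$ exceeds that with $t_0$ by at most $C\sqrt{m/n}$. ∎

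*Theorem 3.* We use von Neumann's rejection sampling. Suppose an input has $K$ labels. Draw $U_1,\dots,U_{K-1}$ uniformly from $(M^{-2},1]$ and $U_K$ uniformly from $[0,M^{-2}]$. Since $K$ is geometric, this is a sequence of independent uniform variables stopped at the first one below $M^{-2}$.

For $u\in\mathcal G$, let $\hat y_u$ be the first label $y_j$ with $U_j\le e^{y_ju-|u|}$. This threshold is at least $M^{-2}$, so $j\le K$. The law of $\hat y_u$ is proportional to $q(y|x)e^{yu}$, and its mean is therefore $\psi_u(s(x))$.

Repeat the proof of Theorem 1 with $\epsilon=0$ and $\pi_u=\psi_u$, using $\hat y_u$ as the unbiased estimate and $A=R$. In Lemma 1, take $F(u)=1\{\bar\pi(u)\ge0\}$. ∎

### C. Proof of Theorem 2

Mixing the two measures of Proposition 1(3), we obtain $\nu_+\sim\nu_-$ with $\nu_\pm\psi_{\log M}=\pm\epsilon$. Put $\alpha=\operatorname{artanh}\epsilon$, so that $\alpha<\Lambda$, and fix $0<\eta<\alpha$.

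Choose $D$ points whose feature vectors are linearly independent. For each $\xi\in\{-1,1\}^D$, some $\beta_\xi$ gives score $\xi_l\alpha$ at the $l$th point. By continuity, there are disjoint balls around the points on which all these scores vary by at most $\eta$. Put $J$ points in each ball, and let $P_X=Q_X$ be uniform on all $DJ$ points.

Draw $\xi$ uniformly. Then draw $s(x)$ from $\nu_{\xi_l}$, independently for each point of the $l$th ball. It suffices to bound the average regret under this prior. The comparator $\beta_\xi$ has average error $(1-\epsilon)/2$ and average log loss at most $\log2-\kappa(\epsilon)+2\eta$.

Consider the $n'+n$ sample inputs and one test input. They are all distinct with probability tending to one as $J\to\infty$. Given distinct inputs:

- the source labels are independent of $\xi$, since $\nu_+\sim\nu_-$;
- given $\xi$, the target and test labels are independent of each other and of the source labels, with mean $\xi_l\epsilon$ in ball $l$.

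Losses are nonnegative and conditional Bayes losses are bounded. Discarding the event of a repeated input therefore changes the lower bound by $o(1)$.

Let the test input lie in ball $l$, let $N$ be the number of target inputs in that ball, and let $\bar\xi$ be the posterior mean of $\xi_l$. Given $N$, the expectation of $|\bar\xi|$ is the total variation distance between $N$ labels of mean $\epsilon$ and $N$ labels of mean $-\epsilon$. Their Hellinger affinity is $(1-\epsilon^2)^{N/2}$, so this distance is at most

$$\sqrt{1-(1-\epsilon^2)^N}\le\epsilon\sqrt N .$$

By Jensen's inequality, $\mathbb E|\bar\xi|\le\epsilon\sqrt{n/D}+o(1)$.

The test label has posterior mean $\epsilon\bar\xi$. Its Bayes error is thus $(1-\epsilon|\bar\xi|)/2$. Its Bayes log loss is $\log2-\kappa(\epsilon\bar\xi)$, which is at least $\log2-|\bar\xi|\kappa(\epsilon)$ because $\kappa$ is even, convex and zero at $0$. Subtract the comparator's loss, and let $J\to\infty$ and $\eta\to0$. ∎

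### D. Proof of Theorem 4

We first show that, among intervals of a given log-odds width, the centred one is the hardest to predict. The calculation starts from Muroga's formula for the capacity of a binary channel.

**Lemma 3.** *Let $\alpha>0$ and $b\in\mathbb R$. There is $c\in[-\Lambda,\Lambda]$ such that $\ell(c,\psi)-\ell(f,\psi)\le\kappa(\tanh\alpha)$ for all $f\in[-\Lambda,\Lambda]$ and all $\psi\in[\tanh(b-\alpha),\tanh(b+\alpha)]$.*

*Proof.* Put $v=2b$ and $g=2\alpha$. The endpoint odds are $o_0=e^{v-g}$ and $o_1=e^{v+g}$. Let $pH_++(1-p)H_-$ be the chord of the binary entropy $H(p)$ through the two endpoint probabilities.

Predict the probabilities $e^{-H_\pm}/Z$, where $Z=e^{-H_+}+e^{-H_-}$. By concavity of $H$, the KL divergence from any $p$ in the interval to this prediction is at most $\log Z$, with equality at the endpoints.

The chord satisfies $oH_++H_-=(1+o)\log(1+o)-o\log o$ at $o=o_0,o_1$. So $-H_+$ is the mean of $\log(o/(1+o))$ for $o$ uniform on $[o_0,o_1]$. Write $\Phi(v)=e^{-H_+}$. By symmetry, $Z=\Phi(v)+\Phi(-v)$.

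Put $W=(1+o_0)(1+o_1)$ and $g_1=\frac12\log\frac{1+o_1}{1+o_0}$. Direct integration gives

$$\Phi(v)=\frac{e^v}{\sqrt W}\,e^{g\coth g-g_1\coth g_1},\qquad \frac{\Phi'(v)}{\Phi(v)}=\frac1{o_1-o_0}\int_{o_0}^{o_1}\frac{do}{1+o}=\frac{g_1}{\sqrt W\sinh g_1}.$$

Hence

$$\Phi'(v)=\frac{e^{g\coth g}}{2\cosh v+2\cosh g}\cdot\frac{g_1e^{-g_1\coth g_1}}{\sinh g_1}.$$

The first factor is even in $v$. The second decreases in $g_1$, and $g_1$ increases in $v$. Thus $\Phi'(v)\le\Phi'(-v)$ for $v\ge0$, and $Z$ is largest at $v=0$. There the prediction is uniform and $\log Z=\kappa(\tanh\alpha)$.

If the predicted score exceeds $\Lambda$, replace it by $\Lambda$. For $\psi\le\tanh\Lambda$ this lowers the loss. For $\psi\geq\tanh\Lambda$, the score $\Lambda$ is optimal in $[-\Lambda,\Lambda]$. Scores below $-\Lambda$ are handled symmetrically. ∎

Now fix $\delta>0$, and construct $\mathcal G$ and $\mathcal T_0$ as in Section 4 with this $\delta$.

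*Plans.* Fix $\nu$. For $u\in\mathcal G$, let $[L_u,U_u]$ be the range of $\nu'\psi_u$ over $\nu'\sim\nu$. By Proposition 1(2) and Lemma 3, some $c_u\in[-\Lambda,\Lambda]$ has regret at most $\kappa(\rho^k)$ throughout this range. If the range is the single point $1$ or $-1$, take $c_u=\Lambda$ or $-\Lambda$.

There are polynomials $\pi_u^-\le\psi_u\le\pi_u^+$ of degree at most $k$ with

$$\nu\pi_u^+<U_u+\delta,\qquad\nu\pi_u^->L_u-\delta. \tag{5}$$

To see this, consider the sublinear functional $\psi\mapsto\inf\{\nu\pi:\pi\ge\psi,\ \deg\pi\le k\}$ on $C[-1,1]$. By the Hahn–Banach theorem, it dominates a linear functional that equals it at $\psi_u$. That functional is positive and agrees with $\nu$ on polynomials of degree at most $k$, so it is a probability measure $\nu'\sim\nu$. This gives $\pi_u^+$, and the same argument for $-\psi_u$ gives $\pi_u^-$.

Call $\sigma=(c_u,\pi_u^\pm)_{u\in\mathcal G}$ a plan. For $|f|\le\Lambda$, define

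$$\Gamma_{\sigma,u,f}(s)=\log\frac{\cosh c_u}{\cosh f}+(f-c_u)\,\pi_u^{\operatorname{sign}(f-c_u)}(s).$$

This polynomial dominates $\ell(c_u,\psi_u(s))-\ell(f,\psi_u(s))$. By (5), $\nu\Gamma_{\sigma,u,f}\le\kappa(\rho^k)+2\Lambda\delta$.

The strict inequalities (5) persist, with the same $L_u$ and $U_u$, for all measures whose moment vector is near that of $\nu$. The set of moment vectors is compact, so finitely many plans serve every $\nu$. Their coefficients are bounded in terms of $\delta,k,M,\Lambda$.

*Tests.* Attach to each of the first $T$ inputs an independent variable $z$ uniform on $[-\Lambda,\Lambda]$. Let $\mathcal F_0$ contain one representative for each pattern of the sets $\{(x,z):z\le\beta^\top\varphi(x)\}$. The $L^1(Q_X)$ distance between two clipped scores is $2\Lambda$ times the probability of the symmetric difference of their sets. By (F3), $|\mathcal F_0|\le(T+1)^{D+1}$, and $\mathcal F_0$ covers $\mathcal F$ with expected radius $O(\Lambda\sqrt{D/T})$. The loss is 2-Lipschitz in the score.

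*Conclusion.* Apply Lemma 2 with scores

$$w(x)\left(\Gamma_{\sigma,\lfloor t_0(x)\rfloor,f_0(x)}(s)-\kappa(\rho^k)-2\Lambda\delta\right).$$

Let $\hat c(x,u)$ be the mean of $c_u$ under $\hat\mu(x)$. By convexity, taking this mean does not increase the loss. Replacing the true $t$ by $\lfloor t_0\rfloor$ changes the regret by at most $4\Lambda\delta$. As in Appendix B, the predictor $\hat c(x,\lfloor t_0(x)\rfloor)$ then has expected regret at most $\kappa(\rho^k)+6\Lambda\delta+C'\Delta$.

Choose $\hat t\in\mathcal T_0$ by minimizing the empirical target loss. By (F2), this adds at most $C'\sqrt{m/n}$. Take $\delta=\gamma/(6\Lambda)$. The limit statement follows by combining this bound with Theorem 2 and letting $\gamma\to0$. ∎

### E. Proof of Proposition 2

Use two small balls with $J$ points each, as in Appendix C, and let $P_X=Q_X$ be uniform on these points. Set $s=0$ on the first ball. On the second, let the values $s(x)$ be independent fair signs. Let $t=\pm\log M$ with equal probability.

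Given the data and $t$, the label at an unsampled input has mean $\tanh t$ in the first ball and $0$ in the second. A comparator has scores arbitrarily close to $t$ and $0$ on the two balls.

Let $a_1,a_2$ be the averages of $\hat a$ over the unsampled points of each ball. They depend on the source sample and the target inputs, but not on the target labels, so they are independent of $t$.

Write $K(z,c)$ for the KL divergence between labels with means $\tanh z$ and $\tanh c$. Discard the vanishing fraction of sampled points and use convexity of the loss. Up to terms that vanish as $J\to\infty$ and the balls shrink, the average regret is at least the expectation of $G(a_1-a_2,t)$, where

$$G(a,t)=\inf_c\ \tfrac12K(t,c+a)+\tfrac12K(0,c).$$

This function is convex in $a$ and satisfies $G(a,-t)=G(-a,t)$. Its average over the sign of $t$ is therefore at least

$$G(0,\log M)=\tfrac12\kappa(\vartheta)-\kappa(\vartheta/2),$$

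which is positive because $\kappa$ is strictly convex. ∎
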